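# Entanglement entropy of Calogero–Sutherland fermions beyond the leading logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the von Neumann entanglement entropy $S$, including its term of order one, for the Calogero–Sutherland wave function of $N\gg1$ interacting fermions at every coupling $\beta>0$. On a ring, the subsystem is any fixed finite union of arcs. In a harmonic trap, it is a finite union of intervals or half-lines with endpoints in the bulk, and we exclude a set of endpoints of vanishing measure. The entropy is a sum of local terms and of a conformally covariant term, which we identify with the entropy of the compact free boson with Luttinger parameter $2/\beta$. The local terms contain one constant, which we show to exist but do not evaluate. For one arc, $S$ minus $\beta\pi^2/6$ times the number variance tends to a constant independent of the arc. This extends to an interacting gas a relation proposed for noninteracting fermions. For a half-line in the trap, the limit is half this constant plus the boundary entropy $\frac14\log(2/\beta)$. For two arcs, the mutual information converges to a function of the cross ratio, and the relation fails at large $\beta$.

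---

For noninteracting fermions, the entanglement between a domain $D$ and its complement is determined by the law of the number $\mathcal N_D$ of particles in $D$ [1]. Smith, Le Doussal, Majumdar and Schehr [2] proposed a simple form of this link for a gas in a smooth potential. For an interval in the bulk it reads

$$S(D)=\frac{\pi^2}{3}\operatorname{Var}\mathcal N_D+E+o(1),\tag{1}$$

with a universal constant $E$, which is halved for a half-line. They also raised the question of interactions. Mathematical results for free fermions include [3,4], and [5,6] in a potential. All of these use the determinantal structure.

For interacting gases, conformal field theory predicts $S\simeq\frac13\log N$ [7] and a ratio of entropy to variance fixed by the Luttinger parameter $K$ [8]. The leading logarithm of $S$ detects only the central charge. The finer predictions concern the term of order one: its dependence on the geometry and on the trap [7,9], the boundary entropy [10], and the dependence on $K$ for several intervals [11]. There is numerical evidence for Jastrow states [12], and there are theorems within continuum field theory [13]. We know of no published derivation of this term from an interacting microscopic wave function.

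We give such a derivation for the models whose counting statistics was studied in [14]. For $x_1<\dots<x_N$ their wave function is

$$\Psi\propto\prod_{i<j}d(x_i,x_j)^{\beta/2}\prod_j e^{-V(x_j)/2}.\tag{2}$$

- On the **ring** $\mathbb R/2\pi\mathbb Z$, $d(x,y)=|2\sin\frac{x-y}2|$, $V=0$, and the density is $\rho=N/2\pi$.
- In the **trap**, $d(x,y)=|x-y|$, $V=\beta Nx^2/4$, and the bulk density is $\rho(x)=\frac N{2\pi}\sqrt{(4-x^2)_+}$.

For $\beta\ge1$, these are the ground states of fermions with pair potential $\beta(\beta-2)/4d^2$, with a harmonic confinement in the second case. We treat (2) for all $\beta>0$. The law $|\Psi|^2$ is the circular or the Gaussian $\beta$-ensemble, and $\beta=2$ is the noninteracting gas. The domain $D$ is a fixed finite union of intervals with disjoint closures. In the trap, half-lines are allowed, and the set $\partial D$ of finite endpoints lies in $(-2,2)$.

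The limiting object is the compact boson, regularized by slits as in [15]. Regard the ring, or $\mathbb R\cup\{\infty\}$, as a circle. Let $\mathcal C$ be a finite family of disjoint closed arcs, called *slits*. Assign each complementary *segment* $G$ to one of two parties $A,B$. Let $\varphi$ be the Gaussian field, constant on each slit and defined modulo constants, with weight $e^{-\beta\mathcal E(\varphi)/2}$, where

$$\mathcal E(\varphi)=\frac12\iint\frac{(\varphi(x)-\varphi(y))^2}{d(x,y)^2}\,dx\,dy .$$

Condition the increment $n_G$ of $\varphi$ across each segment to be an integer. The square root of the law of $d\varphi$ is a bipartite wave function (Sec. III). We multiply it by the fermionic sign $\prod(-1)^{n_Gn_{G'}}$, where the product runs over segments $G'$ of $B$ lying to the left of segments $G$ of $A$. Its entanglement entropy $S_\beta(\mathcal C)$ is Möbius invariant.

Given $D$, let $\mathcal C(D,r)$ have one slit $C_e$ of length $r_e$ at each $e\in\partial D$, adjacent to $D$ from outside. In the trap, add the *vacuum slit* $\{|x|\ge2\}$. The segments inside $D$ belong to $A$.

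The results are as follows.

**Theorem 1.** *For each $\beta>0$ there is a constant $s_\beta$ with the following properties.*

*(i) On the ring, the limit*

$$\mathcal G_\beta(D)=\lim_{r\to0}\Big[S_\beta(\mathcal C(D,r))+\frac16\sum_{e\in\partial D}\log\frac{r_e}4\Big]\tag{3}$$

*exists when the ratios $r_e/r_{e'}$ stay bounded, and*

$$S(D)=\sum_{e\in\partial D}\Big[\frac16\log\rho(e)+s_\beta\Big]+\mathcal G_\beta(D)+O\big((\log N)^{-1/3}\big).\tag{4}$$

*For a Möbius map $f$ of the ring, $\mathcal G_\beta(fD)=\mathcal G_\beta(D)+\frac16\sum_e\log|f'(e)|$.*

*(ii) There are sets $\mathcal Z_N\subset(-2,2)$, of measure $O(N^{-c})$ in each compact subinterval, such that the following holds in the trap. For almost every choice of endpoints, the limit (3) exists. For such a choice, (4) holds with the same $s_\beta$ and an error $o(1)$, as $N\to\infty$ through values with $\partial D\cap\mathcal Z_N=\emptyset$.*

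**Theorem 2.** *There is a constant $E_\beta$ such that, for every fixed arc $D=[a,b]$ of the ring,*

$$S(D)=\frac13\log\frac{N\,d(a,b)}{2\pi}+2s_\beta+\frac12\log\frac2\beta+o(1)=\frac{\beta\pi^2}6\operatorname{Var}\mathcal N_D+E_\beta+o(1).\tag{5}$$

*For $D=(-\infty,a]$ in the trap, with $|a|<2$ and $N\to\infty$ through values with $a\notin\mathcal Z_N$,*

$$S(D)=\frac16\log\frac{N(4-a^2)^{3/2}}{2\pi}+s_\beta+\frac12\log\frac2\beta+o(1)=\frac{\beta\pi^2}6\operatorname{Var}\mathcal N_D+\frac{E_\beta}2+\frac14\log\frac2\beta+o(1).\tag{6}$$

Thus (1) survives the interaction for one arc. The last term of (6) is the Affleck–Ludwig entropy $\log K^{1/4}$, with $K=2/\beta$.

**Theorem 3.** *Let $D_j=[a_j,b_j]$, $j=1,2$, be fixed disjoint arcs of the ring, with cross ratio $z=\frac{d(a_1,a_2)d(b_1,b_2)}{d(a_1,b_2)d(b_1,a_2)}$. Then $S(D_1)+S(D_2)-S(D_1\cup D_2)$ converges to a function $I_\beta(z)$, and*

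$$I_\beta(z)\ge\tfrac12\log\beta-C(z).$$

*The same combination of the quantities $\frac{\beta\pi^2}6\operatorname{Var}\mathcal N$ converges to $\frac13\log z$. Hence, for large $\beta$, relation (5) does not extend to two arcs with the constant $2E_\beta$.*

The proof measures the positions of all particles in the small windows $C_e$. Let $\omega=(\omega_e)$ be the outcome and $\Psi_\omega$ the pure state of the other particles. We show that $\Psi_\omega$ has the entanglement of the boson with slits, a picture familiar from work on measured critical states [16]. We then show that the entropy lost in the measurement is a sum of local terms.

Let $F$ be a primitive of $\rho$, vanishing at $-\infty$ in the trap. Let $h$ be the counting function of the particles minus $F$, and put $M_e=\int_{C_e}\rho$. For a window of mean particle number $M$ on the ring with $N$ particles, define two numbers:

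- $u_N(M)$ is the mutual information between the measured window and the adjacent quarter of the ring, kept as a quantum system.
- $w_N(M)$ is the variance of the average of $h-h(e)$ against the arcsine law of the window, where $e$ is an end of the window.

Finally, let $V_\beta(\mathcal C)$ be the variance of $\sum_{G\subset D}n_G$ for the field $\varphi$ before conditioning.

**Proposition.** *There is $\theta=\theta(\beta)>0$ with the following property. Let $N^{\theta/4}\le M_e\le N^\theta$, with bounded ratios. On the ring let $N\le N'\le N^2$. In the trap let $N'=N$ and $\partial D\cap\mathcal Z_N=\emptyset$. Then*

$$S(D)-\mathbb E\,S(\Psi_\omega)=\sum_eu_{N'}(M_e)+O(N^{-c}),\tag{7}$$

$$\mathbb E\,S(\Psi_\omega)=S_\beta(\mathcal C)+O\big((\log N)^{-1/3}\big),\tag{8}$$

$$\operatorname{Var}\mathcal N_D=V_\beta(\mathcal C)+\sum_ew_{N'}(M_e)+O(N^{-c}).\tag{9}$$

*On the ring, with $\epsilon_e=\pm1$ at right and left endpoints,*

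$$\beta\pi^2V_\beta(\mathcal C)=-\sum_e\log\frac{r_e}4-\sum_{e\ne e'}\epsilon_e\epsilon_{e'}\log d(e,e')+O(N^{-c}).\tag{10}$$

The Proposition is proved in the Supplementary Material. We now deduce the theorems, starting with the boson with two slits.

Map the disc conformally onto a rectangle $(0,\Lambda)\times(0,\pi)$, with the slits going to the sides of length $\pi$. The form $\mathcal E$ is $\pi$ times the Dirichlet integral of the harmonic extension. The field is therefore a linear function of slope $n/\Lambda$, with energy $\pi^2n^2/\Lambda$, plus independent sine modes of wave numbers $k=\pi j/\Lambda$, $j\ge1$. In particular $V_\beta=\Lambda/\beta\pi^2$.

A mode with amplitudes $X,Y$ on the two segments has energy

$$\pi k\big[(X^2+Y^2)\coth\pi k-2XY/\sinh\pi k\big].$$

By Mehler's formula, its Schmidt probabilities are geometric with ratio $e^{-2\pi k}$. The modular transformation of the Dedekind function gives $\frac\Lambda6+\frac12\log\frac\pi\Lambda-\frac12$ for the total entropy of these modes. The integer $n$ is known to both parties and adds $\frac12\log\frac{2e\Lambda}{\beta\pi}$. Both errors are exponentially small, so

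$$S_\beta(\mathcal C)=\frac\Lambda6+\frac12\log\frac2\beta+O(e^{-c\Lambda}).\tag{11}$$

A slit of length $r$ has capacity $r/4$, and the complement of the vacuum slit in the plane has conformal radius $4-a^2$ at $a$. Hence, up to $O(r)$,

$$\Lambda=\log\frac{16\,d(a,b)^2}{r_ar_b}\quad\text{for an arc},\qquad\Lambda=\log\frac{4(4-a^2)}{r_a}\quad\text{for a half-line}.\tag{12}$$

*Proof of Theorems 1 and 2.* Put $\eta_N=(\log N)^{-1/3}$. Apply (7), (8), (11) and (12) to a fixed arc with $M_a=M_b=M$. Since $S(D)$ does not depend on $M$, the quantity $u_N(M)-\frac16\log\frac M4$ is constant on $[N^{\theta/4},N^\theta]$ up to $O(\eta_N)$.

By (7), $u_{N'}(N^\theta)=u_N(N^\theta)+O(N^{-c})$ for $N\le N'\le N^2$. Moreover $N^\theta$ is an admissible window size for $N'$. The errors $\eta$ decrease geometrically along $N,N^2,N^4,\dots$, so there is a constant $s_\beta$ with

$$u_N(M)=\tfrac16\log\tfrac M4+s_\beta+O(\eta_N).$$

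For general $D$, equations (7) and (8) now say that the bracket in (3) equals

$$S(D)-\sum_e\big[\tfrac16\log\rho(e)+s_\beta\big]+O(\eta_N)$$

for every admissible $r$. Choose $N_j$ with $\log N_{j+1}\simeq(1+\theta/4)\log N_j$. The admissible ranges of $r$ for consecutive $N_j$ overlap, and the errors again decrease geometrically. This proves (3) and (4) on the ring.

In the trap, almost every endpoint avoids $\mathcal Z_{N_j}$ for all large $j$, by the Borel–Cantelli lemma, and the same argument applies. Covariance follows from the invariance of $S_\beta$, because $f$ multiplies $r_e$ by $|f'(e)|+o(1)$.

The first equalities in (5) and (6) follow from (11) and (12). The argument used for $u_N$, applied to (9), gives $\beta\pi^2w_N(M)=\log\frac M4+w_\beta+o(1)$ for a constant $w_\beta$. The second equalities follow, with $E_\beta=2s_\beta-\frac13w_\beta+\frac12\log\frac2\beta$. ∎

*Proof of Theorem 3.* The local terms in (4) cancel, and the limit is Möbius invariant. The statement on variances follows from (9) and (10).

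For the lower bound, take smooth probability densities $\chi_j$ supported in $D_j$. The phase $\int h\chi_j$ modulo 1 is a function of the configuration in $D_j$. By the central limit theorem [17], or by (S6) below, $\int h(\chi_2-\chi_1)$ converges to a Gaussian $Z$ of variance $v/\beta$, with $v$ independent of $\beta$. A rotation by $2\pi t/N$ shifts both phases by $-t+o(1)$. The pair of phases therefore converges to $(U,U+Z)$, with $U$ uniform and independent of $Z$.

The mutual information of this pair is at least $\frac12\log(\beta/2\pi ev)$. Mutual information is lower semicontinuous, and local measurements do not increase it. ∎

In summary, the term of order one in the entanglement entropy of these interacting gases is that of the compact boson, up to one local constant. The proof uses strong subadditivity, so it does not cover Rényi entropies. It also uses the product form (2), so it does not cover general traps. We expect that the sets $\mathcal Z_N$ are unnecessary, but have not proved this.

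---

## Supplementary Material

Here we prove the Proposition. Section II uses local conditioning and convexity, following [18]. Section IV uses loop equations and Stein's method, following [17,19]. The use of strong subadditivity in Section VI is in the spirit of [20].

### I. Generalities

Put $\ell=\log N$ and $H=\ell^3$. Constants may depend on $\beta$, on $D$ and on the bound for the ratios $M_e/M_{e'}$. An event is *overwhelming* if its complement has probability $O(N^{-p})$ for every $p$. The *unfolded* position of a particle is $F(x_j)$. We repeatedly use the equilibrium relation, valid in the bulk,

$$V'(x)=\beta\ \mathrm{p.v.}\!\int\partial_x\log d(x,y)\,\rho(y)\,dy.\tag{S1}$$

**Lemma 1.** *The conditional density of one unlabelled particle, given the others, is at most $CN$. With overwhelming probability the configuration is* rigid*: the oscillation of $h$ is at most $H$, all spacings exceed $e^{-H}$, and in the trap $\max|x_j|\le2+N^{-1/2}$.*

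*Proof.* The conditional density is proportional to $|f|^\beta$. Here $f$ is a trigonometric polynomial, or a polynomial of degree less than $N$ times $e^{-Nx^2/4}$. The inequalities of Bernstein and Freud [21] give $\|f'\|_\infty\le CN\|f\|_\infty$. This proves the first claim and the bound on spacings.

In the trap we use Corollaries 1.5 and 1.6 of [22]. They state that, outside probability $N^{-p}$, every particle with $\hat j=\min(j,N+1-j)\ge\ell^2$ is within $C_p\ell N^{-2/3}\hat j^{-1/3}$ of its quantile. They also state that, for $0\le t\le N^{2/3}$, the probability of a particle beyond $\pm(2+tN^{-2/3})$ is at most $Ce^{-ct^{3/4}}$.

On the ring, $\Theta(x)=\sum_j\arg(1-e^{i(x_j-x)})$ equals $\pm\pi$ times $h(x)$ minus its spatial mean. The Morris integral [23] gives

$$\mathbb E\,e^{\pm\Theta(x)}=\prod_{j=0}^{N-1}\frac{\Gamma(1+\beta j/2)^2}{|\Gamma(1+\beta j/2+i/2)|^2}\le N^C.$$

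A union bound over $N$ equally spaced points completes the proof. ∎

For a density matrix $\varrho$ with eigenvalues $p_1\ge p_2\ge\dots$, put $\mathcal T(\varrho)=\sum_jp_j\log^2(1+j)$. This functional is concave, since it is a minimum over orthonormal bases. If two spectra are at distance $\eta$ in $\ell^1$, then

$$|S(\varrho)-S(\varrho')|\le C\big(1+\mathcal T(\varrho)+\mathcal T(\varrho')\big)^{1/2}\eta^{1/2}.\tag{S2}$$

To see this, compare each spectrum with $\min(p_j,p_j')$. The remainders $\delta_j$ satisfy $-\delta_j\log\delta_j\le\delta_j\log\frac{(1+j)^2}\eta+\frac\eta{(1+j)^2}$, and Cauchy–Schwarz gives (S2).

**Lemma 2.** *The reduced state of $\Psi$ on a union of a bounded number of intervals satisfies $\mathcal T\le\ell^C$, uniformly in the intervals. In particular its entropy is at most $\ell^C$.*

*Proof.* Let $u\ge\ell^2$. Discard the configurations in which a particle of the subsystem is within $e^{-2u}$ of an endpoint or has modulus above $e^{2u}$. By Lemma 1 and $\mathbb E\sum x_j^2=O(N)$, they have probability at most $e^{-u}$.

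Cut the rest of the subsystem into $O(u)$ intervals, each shorter than a quarter of its distance to the complement. For each interval, record the number of its particles and their first $Cu$ rescaled moments, to precision $e^{-3u}$. There are at most $e^{Cu^3}$ records.

By Taylor expansion of $\log d$, two configurations with the same record have the same interaction with every exterior configuration, up to $e^{-2u}$. Hence $\Psi$ is within $Ce^{-u/2}$ of a vector of Schmidt rank $e^{Cu^3}$. This tail bound proves the lemma. ∎

We also use strong subadditivity [24]. For fermions, one may order the finitely many intervals involved and use the corresponding tensor factorization. The total particle number is fixed, so any block that is contiguous in this ordering has its fermionic entropy.

### II. Universality of the spacings

Put $k=\lfloor N^{1/2}\rfloor$ and $L=\lfloor k^{1/100}\rfloor$. On the ring, label the particles cyclically from a uniformly chosen one.

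Let $\gamma^i$ be the vector of unfolded spacings with labels within $L$ of $i$. Let $\nu$ be its law on the ring with $N'$ particles, which does not depend on $i$. Consider the conditional law of $\gamma^i$ given the spacings with labels farther than $k$ from $i$. Let $\Delta_i$ be its mean distance from $\nu$ in total variation (TV).

**Lemma 3.** *The average of $\Delta_i$ over any $k$ consecutive labels in the bulk is $O(N^{-1/40})$.*

*Proof.* Condition on all particles outside the given block. Map the interval between the two nearest frozen particles affinely onto $[0,k+1]$. Let $\mathcal K$ be the convex set of ordered configurations with

$$|x_j-j|\le H^2,\qquad x_1\ge e^{-H^2},\qquad k+1-x_k\ge e^{-H^2}.$$

With overwhelming probability, the exterior configuration is rigid and $\mathcal K$ has conditional probability $1-O(N^{-10})$.

The conditional density is proportional to $\prod|x_i-x_j|^\beta e^{-\sum U(x_j)}$, up to a factor $e^{O(k^4/N^2)}$ on the ring. Define $U_0$ by $U_0'(x)=\beta\log\frac x{k+1-x}$. Write the exterior counting measure as $\rho\,dx+dh$, use (S1), and integrate $dh$ by parts. The rescaled mean density in the block is $1+O(H/k)$, with derivative $O(1/N)$. We obtain

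$$|U'(x)-U_0'(x)|\le\frac{CH}{\min(x,k+1-x)}.$$

So $\sum_j(U-U_0)(x_j)$ oscillates by at most $CH^5$ on $\mathcal K$.

Let $\mu_0$ be the probability measure on $\mathcal K$ with potential $U_0$. The conditional law, restricted to $\mathcal K$, has entropy at most $CH^5$ relative to $\mu_0$. Since $U_0$ is convex, the Hessian of the energy of $\mu_0$ is at least $cH^{-4}\sum_j(v_{j+1}-v_j)^2$. Talagrand's inequality [25] gives a coupling in which the squared differences of all the spacings have expected sum at most $CH^9$.

The same holds for the ring with $N'$ particles, with the same $\mu_0$. Passing from affine to unfolded spacings changes each spacing by $O(H^3/k)$. We can therefore couple $\gamma^i$ with a vector $\tilde\gamma^i$ of law $\nu$, independent of the exterior, so that

$$\eta_i^2=\mathbb E\min(1,|\gamma^i-\tilde\gamma^i|^2)$$

has average at most $CH^9L/k$. We may include the two adjacent spacings in these vectors. The labels within $L+1$ of the ends of the block contribute only $O(L/k)$ to the average of $\Delta_i$.

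It remains to pass to total variation. On the ring a spacing is a positive log-concave variable of mean 1, so it is less than $t$ with probability at most $Ct$. In both ensembles, all the spacings considered therefore exceed $k^{-1/10}$, outside probability $C(Lk^{-1/10}+k^{1/5}\eta_i^2)$. On this event, (S1) and rigidity bound the force on each particle of the small block by $CHk^{1/10}$.

Add independent Gaussian noise of size $k^{-1/4}$ to the entries of $\gamma^i$, by moving these particles. The logarithm of the density changes by at most $C\ell L^2Hk^{-3/20}$, so the noise changes each law very little. The two laws with noise are at TV distance at most $Ck^{1/4}\eta_i$. Altogether $\Delta_i\le C(k^{-1/20}+k^{1/4}\eta_i)$, and we average over $i$. ∎

Call $e$ *regular* if $\Delta_{\lfloor F(e)\rfloor}\le N^{-1/80}$. On the ring $\Delta_i$ does not depend on $i$, so every point is regular. In the trap we put the irregular points in $\mathcal Z_N$.

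### III. The Gaussian field with slits

In this section and the next, the windows $C_e$ lie within $N^{1/300}$ mean spacings of $e$. Their mean particle numbers are comparable to $M$, where $N^{\theta/4}\le M\le N^{1/300}$. In the trap we view $\mathbb R\cup\{\infty\}$ as a circle through a fixed Möbius map, which preserves $dx\,dy/d^2$.

Choose a *grounded* slit $C_0$. It is one of the windows on the ring, and the vacuum slit in the trap. Let $\mathcal U$ be the space of functions of finite energy that are constant on each slit and vanish on $C_0$. Write $\mathcal E(g,f)=\int f\,\mathcal Lg$, where

$$\mathcal Lg(x)=\mathrm{p.v.}\!\int\frac{g(x)-g(y)}{d(x,y)^2}\,dy .$$

Put $\tau(x)=M/N+\operatorname{dist}(x,\partial D)$. For a segment $G$, let $G^\dagger$ be the complement of $G$ and its two adjacent slits. Then $d(x,y)\ge c\max(\tau(x),\tau(y))$ for $x\in G$ and $y\in G^\dagger$. For $f=\varphi$ or $f=h$, define the field produced by $G$:

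$$\Phi_G(y)=\int_G\frac{f(x)-f_G^-}{d(x,y)^2}\,dx,\qquad y\in G^\dagger .$$

Here $f_G^-$ is the value of $f$ at the end of the preceding slit, taken to be $0$ for the vacuum slit. In the trap, particles beyond $\pm2$ are assigned to the adjacent segment. On rigid configurations, the values of $h$ on the vacuum slit contribute $O(N^{-1/5})$ to the integrals below, and we drop them.

Let $\sigma=M^{-1/1000}$. In each $G^\dagger$ choose a net of mesh $\sigma\tau$. The total number of net points is $J\le C\ell/\sigma$. We consider the functionals

$$\lambda_e(f)=f(C_e)\quad(C_e\ne C_0),\qquad\lambda_{G,y}(f)=\tau(y)\Phi_G(y)\quad(y\text{ in the net}).$$

Let $g_\lambda\in\mathcal U$ represent $\lambda$, so that $\mathcal E(g_\lambda,f)=\lambda(f)$ on $\mathcal U$.

**Lemma 4.** *Each $g=g_\lambda$ satisfies $\mathcal E(g)+\|g\|_\infty\le\ell^C$. At distance $t$ outside the nearest slit $C$,*

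$$|\partial^j(g-g(C))|\le\ell^Ct^{-j}\min(1,t/|C|)^{1/2}\qquad(j\le4).$$

*At distance $t$ inside $C$, $|\partial^j\mathcal Lg|\le\ell^Ct^{-j}(t|C|)^{-1/2}$ for $j\le1$.*

*Proof.* Apply the Poincaré and trace inequalities to the harmonic extension of $f\in\mathcal U$, along a chain of $O(\ell)$ dyadic regions. The mean of $|f|$ on any interval of length comparable to $\tau$ is then at most $C\ell\,\mathcal E(f)^{1/2}$. Hence

$$\int|f|\,\frac{dx}\tau\le C\ell^2\mathcal E(f)^{1/2},\tag{S3}$$

and $\mathcal E(g)\le\ell^C$.

The harmonic extension of $g$ is constant on the slits. On each segment, its normal derivative is a function that is analytic and $O(1/\tau)$ in discs of radius $c\tau$. In such a disc, subtract the harmonic function that vanishes on the boundary and has this normal derivative. By reflection, the remainder is the real part of an analytic function. Near an end $b$ of a slit, it is analytic in $\sqrt{z-b}$ instead. It is bounded by $\ell^C$ by the mean value property, and Cauchy's estimates give the result. ∎

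Let $\Sigma$ be the covariance matrix of $Y=(\lambda_e(\varphi))_e$. Lemma 4 gives $\Sigma\le\ell^C$. Logarithmic test functions around the slits give $\Sigma\ge c\ell$, with $c$ depending only on $\beta$. By Poisson summation, the Gaussian density of $Y$ has sum $1+O(N^{-c})$ over any translate of the integer lattice. Its first two moments over such a translate also agree with the Gaussian ones up to $O(N^{-c})$.

Let $P^\alpha$ be the law of $d\varphi$ conditioned on $Y\in\alpha+\mathbb Z^{|\mathcal C|-1}$. We have $\mathcal E(\varphi)=-\iint\log d\;d\varphi\,d\varphi$, and $\log d$ is smooth between different segments. So $P^\alpha$ is obtained from independent fields on the segments by weighting with their mutual interactions. With $\mathsf a,\mathsf b$ the configurations of the two parties, it has the form

$$e^{2W(\mathsf a,\mathsf b)}\,\mu_A(d\mathsf a)\,\mu_B(d\mathsf b),\qquad W=\frac\beta2\int_A\!\int_B\log d(x,y)\,d\varphi(x)\,d\varphi(y),\tag{S4}$$

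on the set where $\sum n_G$ has a fixed value. The law $|\Psi_\omega|^2$ has the same form, with $h$ in place of $\varphi$. Let $\Psi^\alpha$ be the signed square root of $P^\alpha$, so that $S_\beta(\mathcal C)=S(\Psi^0)$.

Let $\xi_{G,y}$ be $\tau(y)\Phi_G(y)$ plus independent Gaussian noise of size $\sigma$. Let $T_A$ consist of the $n_G$ and the $\xi_{G,y}$ for the segments of $A$, and define $T_B$ likewise.

**Lemma 5.** *The Schmidt spectrum of $\Psi^\alpha$ is within $M^{-c}$ of that of the signed square root of the law of $(T_A,T_B)$. The same holds for $\Psi_\omega$, with overwhelming probability. Moreover, the reduced state of $\Psi^\alpha$ has $\mathcal T\le\ell^C$.*

*Proof.* Put $\|\psi\|=\sup\sum_{j\le2}\tau^{j+1}|\psi^{(j)}|$. Call the configuration of a party *$R$-tame* if, on each of its segments, the increment of $f$ is at most $R$ in modulus and

$$\Big|\int_G(f-f_G^-)\psi\Big|\le R\|\psi\|\quad\text{for all }\psi .$$

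For the gas we also impose rigidity within each segment. Rigid configurations are $\ell^C$-tame. Under $P^\alpha$, tameness fails with probability at most $\ell^C/R$. This follows by expanding $\psi$ in cosine series on $O(\ell)$ dyadic intervals and using (S3).

For a tame configuration, $\Phi_G$ is analytic and bounded by $CR/\tau$ in discs of radius $c\tau$ around $G^\dagger$. Let $\mathsf a,\mathsf a'$ be tame with the same increments. Let $\mathsf b,\mathsf b'$ be tame with the same total increment. Integrating by parts, with $\partial_x\partial_y\log d=d^{-2}$, gives

$$|W(\mathsf a,\mathsf b)-W(\mathsf a',\mathsf b)-W(\mathsf a,\mathsf b')+W(\mathsf a',\mathsf b')|\le C\ell R\sum_{G\in A}\|\Phi_G-\Phi_G'\|.\tag{S5}$$

Take $R=\sigma^{-1/8}$. Adding the noise variables is a local isometry. Restrict to the product event on which both parties are tame and all noises are at most $\sigma\ell$. If $\mathsf a,\mathsf a'$ are compatible with the same $T_A$, then $\tau|\Phi_G-\Phi_G'|\le CR\sigma$. Interpolation gives $\|\Phi_G-\Phi_G'\|\le CR\sigma^{1/2}$, so (S5) is $O(\ell\sigma^{1/4})$. The same holds for $B$.

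By (S4), the conditional law of $(\mathsf a,\mathsf b)$ given $(T_A,T_B)$ is therefore $P_{T_A}(d\mathsf a)P_{T_B}(d\mathsf b)$, up to a factor $1+O(\ell\sigma^{1/4})$. The square roots of these two kernels define local isometries. This proves the statements on spectra.

For the last statement take $R=e^{2u}$ with $u\ge\ell^2$. Record the increments of $A$, and the first $Cu$ Taylor coefficients of its fields on $O(\ell)$ discs, to precision $e^{-Cu}$. By (S5), $\Psi^\alpha$ is within $Ce^{-u/2}$ of a vector of rank $e^{C\ell u^2}$. ∎

### IV. Joint law of the windows, the counts and the field

For each window other than $C_0$, let $q_e$ be the number of particles from the grounded slit to $e$. In the trap this is the number to the left of $e$. Given $\omega$, the vector $q$ and the particle numbers of the segments determine each other.

Let $\bar\nu$ be the law of the unfolded ring with $N'$ particles, restricted to a window. Let $\mathfrak g(Y,\xi)$ be the joint Gaussian density of $(Y,\xi)$ for the field $\varphi$ before conditioning.

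**Lemma 6.** *If the endpoints are regular, there are functions $\alpha(\omega),\alpha'(\omega)$ such that the law of $(\omega,q,\xi)$ is within $M^{-c}$ in TV of*

$$\prod_e\bar\nu(d\omega_e)\;\mathfrak g\big(q+\alpha(\omega),\,\xi+\alpha'(\omega)\big)\,d\xi .$$

*Here $c$ depends only on $\beta$. In particular, the law of $\omega$ is within $M^{-c}$ of $\prod_e\bar\nu$.*

*Proof.* **The statistics.** Put $X_\lambda=\int h\,\mathcal Lg_\lambda$. On the segments, $\mathcal Lg_\lambda$ is the density of $\lambda$. Its mass on each slit is the coefficient of that slit in $\lambda$, and its total mass is zero. Therefore

$$X_e=q_e+\text{a function of }\omega,\qquad X_{G,y}=\tau(y)\Phi_G(y)+\text{a function of }\omega .$$

These functions, shifted by the constants $b_\lambda$ below, will be $\alpha$ and $\alpha'$.

Put $\kappa=M^{-1/10}$ and $\eta=\ell^CM^{-1/20}$. Use a smooth cutoff to make $g_\lambda$ constant within $\kappa|C|$ of each slit $C$, and call the result $\tilde g_\lambda$. Lemma 4 and a dyadic decomposition give $\|\mathcal L(g_\lambda-\tilde g_\lambda)\|_1\le\ell^C\kappa^{1/2}$. So the cutoff changes each $X_\lambda$ on rigid configurations, and each $\mathcal E(g_\lambda,g_\mu)$, by at most $\eta$.

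**The invariant variables.** For each window, take the block of labels within $20H$ of $F(C_e)$. Let $\gamma_e$ be its unfolded spacings. Let $v_e=F(x_i)-i$ for a fixed label $i$ next to $F(e)$. On rigid configurations, $(\gamma,v)$ determines $(\omega,q)$. By regularity, the law of $\gamma$ is within $CN^{-1/80}$ of a product of marginals of $\nu$.

On the ring we work on the universal cover. We take the displacement $v_0$ of the grounded block to be uniform on $[-3H,3H]$ and independent of all spacings, and we include it in $\gamma$. The original law is recovered by conditioning on the label of the last particle before the grounded window. This multiplies errors by at most $CH$.

**The loop equation.** For $g=\tilde g_\lambda$, put $\zeta=-g/\rho$ and $\delta_\lambda=\sum_j\zeta(x_j)\partial_j$. Integration by parts and (S1) give

$$\mathbb E[\delta_\lambda\Theta]=\mathbb E\Big[\Theta\Big(\beta\tilde X_\lambda-\frac\beta2\iint Q\,dh\,dh-\Big(1-\frac\beta2\Big)\int\zeta'\,dh\Big)\Big].\tag{S6}$$

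Here $Q=(\zeta(x)-\zeta(y))\,\partial_x\log d$ and $\tilde X_\lambda=\int h\,\mathcal Lg-b_\lambda$, with $\beta b_\lambda=(1-\frac\beta2)\int\zeta'\rho$. Also

$$\delta_\lambda\tilde X_\mu=\mathcal E(\tilde g_\lambda,\tilde g_\mu)+\int h\,(\zeta\,\mathcal L\tilde g_\mu)'.\tag{S7}$$

Lemma 4 gives $|\zeta^{(j)}|\le\ell^C\kappa^{-j-1}N^{-1}\tau^{-j}$. Integrate each $dh$ by parts and sum over dyadic values of $\tau\ge M/N$. On rigid configurations, the last two terms of (S6) and the last term of (S7) are at most $\ell^C\kappa^{-5}/M\le\eta$. They are always at most $N^C$.

The flow of $\delta_\lambda$ translates each block in unfolded coordinates, so it preserves $\gamma$. This requires the blocks to lie where $g$ is constant. We enforce that by a smooth cutoff on their end particles, whose derivative vanishes on rigid configurations.

Let $Z$ be an independent Gaussian vector with covariance $\mathcal E(g_\lambda,g_\mu)/\beta$. Differentiate $\mathbb E\,\Theta(\gamma,\sqrt t\,\tilde X+\sqrt{1-t}\,Z)$ in $t$ and use (S6) and (S7). This gives

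$$|\mathbb E\,\Theta(\gamma,\tilde X)-\mathbb E\,\Theta(\gamma,Z)|\le CJ^2\eta\,\sup_\gamma\|\Theta(\gamma,\cdot)\|_{C^2}.\tag{S8}$$

No regularity in $\gamma$ is needed.

**Total variation.** Translating a block by $t=O(H)$ translates $h$ on its window and lowers it by $t$. By Lemma 4, this translation changes $\mathcal Lg_e$ by at most $\ell^CM^{-1/2}$ in $L^1$. Hence, on rigid configurations,

$$(\tilde X_e)_e=B(\gamma)-v+O(\eta)$$

for some function $B$.

Let $\tilde\xi$ be $(\tilde X_{G,y})$ with the noise of size $\sigma$ added. Apply (S6) and (S7) to a fixed smooth function that equals 1 near one window and 0 near the other slits. The resulting flow translates $v_e$. It follows that the law of $(\gamma,v,\tilde\xi)$ is Lipschitz in TV under shifts of $v$, with constant $\ell^CJ/\sigma\le\ell^C\sigma^{-2}$. The density $\mathfrak g$ satisfies the same bound under shifts of $Y$.

We may therefore add noise of size $\sigma^3$ to $v$, apply (S8), and remove the noise again. The total error is at most $\ell^C(\sigma+\sigma^{-8}\eta+N^{-1/80})\le M^{-c}$. Thus $(\gamma,v,\tilde\xi)$ has approximately the law

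$$\prod_e\nu(d\gamma_e)\,dv_e\;\mathfrak g\big(B(\gamma)-v,\tilde\xi\big)\,d\tilde\xi .$$

At a further cost $M^{-c}$, replace $B(\gamma)-v$ by $q+\alpha(\omega)$ and $\tilde\xi$ by $\xi+\alpha'(\omega)$.

**Removing the labels.** For the reference ring, the measure $\nu(d\gamma)\,dv$ on labelled configurations is invariant under translation and relabelling. It equals $\bar\nu$ times the counting measure on the label of the last particle before a given point. This proves the stated formula on rigid configurations. By Poisson summation the stated measure has total mass $1+O(N^{-c})$, so its mass elsewhere is small. The same summation over $q$ gives the last claim. ∎

### V. The entropy after the measurement

We prove (8). By Lemma 6, for $\omega$ outside a set of probability $M^{-c}$, the conditional law of $(T_A,T_B)$ is within $M^{-c}$ of a translate of its law under $P^{\alpha(\omega)}$. The translation acts separately on the two parties. It changes the fermionic sign only by factors that depend on one party.

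By Lemma 5, the Schmidt spectra of $\Psi_\omega$ and $\Psi^{\alpha(\omega)}$ are thus within $M^{-c}$. Concavity and Lemma 2 show that the mean of $\mathcal T$ for $\Psi_\omega$ is at most $\ell^C$. Hence (S2) gives

$$\mathbb E\,\big|S(\Psi_\omega)-S(\Psi^{\alpha(\omega)})\big|\le N^{-c}.$$

It remains to remove $\alpha$, which we may take in the unit cube. Subtract from $\varphi$ the minimizer of $\mathcal E$ with slit values $\alpha$. This is a local unitary, and it turns $\Psi^\alpha$ into

$$\sum_n\pm\sqrt{p_\alpha(n)}\;|n_A\rangle|n_B\rangle\,\psi_n .$$

The Gaussian states $\psi_n$ do not depend on $\alpha$. They are translates of one another, so they have a common entanglement entropy $S_*$. With $A'$ the continuous part of $A$,

$$S(\Psi^\alpha)=S_*+I(n:A')+S(n_A|A').$$

Since $\Sigma\ge c\ell$, the vectors $\sqrt{p_\alpha}$ and $\sqrt{p_0}$ are within $C\ell^{-1/2}$. By (S2) we may truncate $n$ at $|n|\le\ell^C$ with negligible error.

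The Alicki–Fannes–Winter inequality [26] states that, at trace distance $\varepsilon$, a conditional entropy $S(X|Y)$ changes by $O(\varepsilon\log(\dim X/\varepsilon))$, whatever the system $Y$. Apply it to the last two terms. We get $S(\Psi^\alpha)-S(\Psi^0)=O(\ell^{-1/2}\log\ell)$, which proves (8). ∎

### VI. The local terms

#### A. Entropy

Apply Lemma 6 to large windows $W_e$, centred at the endpoints, with mean particle number $N^{1/300}$. Their configurations are within $N^{-c_1}$ of independent samples of $\bar\nu$, where $c_1=c_1(\beta)$. Fix $\theta\le\min(c_1/20,10^{-4})$, and put $m=\lceil N^\theta\rceil$.

**Strong subadditivity.** Let $C\supset C_e$ be the interval that starts at $e$ and has mean particle number $m$. Let $A_e\subset D$ and $B_e$ be the intervals on its two sides with mean particle number $m^2$. Let $O$ be everything else. Since $\Psi$ is pure,

$$0\le I(C:O|A_e)=S(C|A_e)+S(C|B_e).\tag{S9}$$

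Cut $A_e$ into $m$ blocks of mean particle number $m$. The entropy of $C$ conditioned on the nearest $j$ blocks decreases with $j$. So $S(C|A_e)$ is at most the mean of these conditional entropies over $0\le j<m$.

Now average the unfolded position of $e$ over a macroscopic interval. After a shift of this position in each term, the sum over $j$ telescopes. By Lemma 2, the average of $S(C|A_e)$ is at most $\ell^C(m^{-1}+m^2/N)$. The same holds for $B_e$.

In the trap, we add to $\mathcal Z_N$ the points where (S9) exceeds $m^{-1/2}$ for either orientation. By Markov's inequality they have measure $O(N^{-c})$ on compact sets. On the ring there are no such points, by rotation invariance.

Order the endpoints. The chain rule gives

$$S(D)-\mathbb E\,S(\Psi_\omega)=I(\omega:D)=\sum_e\big[I(\omega_e:D\,\omega_{<e})-I(\omega_e:\omega_{<e})\big].\tag{S10}$$

The outcome $\omega_e$ is obtained from $C$, while $D\setminus A_e$ and the other windows lie in $O$. Use the ordering $B_e,C,A_e,D\setminus A_e,\dots$ for the fermionic factorization. Data processing gives

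$$0\le I(\omega_e:D\,\omega_{<e})-I(\omega_e:A_e)\le I(C:O|A_e)\le m^{-1/2}.\tag{S11}$$

**Correlations between the windows.** Let $f$ and $f_e$ be the densities of $\omega$ and $\omega_e$ relative to unit Poisson processes in unfolded coordinates. By Lemma 1, $\log f\le CM+C\ell\,|\omega|$, and likewise for $f_e$. Hence $\Xi=\log(f/\prod f_e)$ satisfies $\mathbb E\,\Xi^2\le C\ell^2m^2$.

Near independence in TV gives $\mathbb P(\Xi>N^{-c_1/2})\le CN^{-c_1/2}$. By Cauchy–Schwarz,

$$\sum_eI(\omega_e:\omega_{<e})=\mathbb E\,\Xi\le N^{-c_1/2}+C\ell mN^{-c_1/4}\le N^{-c}.\tag{S12}$$

**Universality of $I(\omega_e:A_e)$.** Put $W=A_e\cup C_e$. Let $\mathsf x,\mathsf y,\mathsf z$ be the configurations in $W$, in $W_e\setminus W$, and outside $W_e$.

Two rigid choices of $\mathsf z$ with the same particle number produce forces on $W$ that differ by at most $CHN^{-1/300}$ in unfolded units. The resulting change of energy varies by at most $Cm^4HN^{-1/300}\le N^{-c}$ over rigid $\mathsf x$ with a given particle number. Up to this error in TV, $\mathsf x$ and $\mathsf z$ are therefore conditionally independent given $\mathsf y$ and $|\mathsf x|$. So $\Psi$ is within $N^{-c}$ of

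$$\sqrt{P(\mathsf x,\mathsf y)\,P(\mathsf z\mid\mathsf y,|\mathsf x|)} .$$

Trace out $\mathsf y$ and $\mathsf z$. The result is the reduced state of $\sqrt{P(\mathsf x,\mathsf y)}$ on $W$, with coherences between different particle numbers removed. This operation is continuous from total variation to trace norm.

Since $P(\mathsf x,\mathsf y)$ is close to $\bar\nu$, the reduced state on $W$ is within $N^{-c}$ of the one for the ring with $N'$ particles. Now use (S2), Lemma 2 and concavity, for the state of $A_e$ and for its conditional states. They show that $I(\omega_e:A_e)$ agrees with its value on that ring up to $N^{-c}$. By (S11) for that ring, this value is $u_{N'}(M_e)+O(m^{-1/2})$.

Together with (S10)–(S12), this proves (7). ∎

#### B. Variance

Let $g\in\mathcal U$ represent the functional $\sum_e\epsilon_ef(C_e)$. Then $\mathcal Lg$ is supported on the slits and has mass $\epsilon_e$ on $C_e$. Up to a constant, $g=-\pi^{-2}\int\log d\;\mathcal Lg$.

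The function $g$ is constant on $C_e$, and the potential of the other slits has derivatives $O(\ell^C)$ there. Inverting the logarithmic kernel on $C_e$ shows that $\mathcal Lg$ on $C_e$ is $\epsilon_e$ times the arcsine law, up to $O(\ell^Cr_e)$ in $L^1$. Since $V_\beta=\mathcal E(g)/\beta$, this gives (10).

It also shows that, on rigid configurations,

$$\mathcal N_D=\int h\,\mathcal Lg-\sum_e\epsilon_e\,\bar h_e(\omega_e)+\text{const}+O(N^{-c}),$$

where $\bar h_e$ is the arcsine average of $h-h(e)$ on $C_e$.

Under the law in Lemma 6, the variables $\bar h_e$ are independent up to $O(N^{-c})$, with variances $w_{N'}(M_e)$. By Poisson summation, the conditional mean of $\int h\,\mathcal Lg$ given $\omega$ is constant and its conditional variance is $V_\beta(\mathcal C)$, both up to $O(N^{-c})$.

After centring, all these variables are at most $\ell^C$ with overwhelming probability, and their moments are at most polynomial in $N$. The TV estimate therefore transfers their second moments to the gas. This proves (9). ∎
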